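# Level-Set Methods for Finite-Sum Constrained Convex Optimization in $\tilde O(nd+d^{3/2}/\varepsilon)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex problems whose objective and constraints are empirical risks of a linear predictor, with $n$ data points in total and $d$ features. Lin, Ma and Yang (2018) solved such problems by level-set methods in $\tilde O(nd+(n+d)/\varepsilon^2)$ operations and left acceleration open. We construct an affine-minorant oracle that lowers the total complexity to $\tilde O(nd+d\sqrt{\min\{n,d\}}/\varepsilon)$. The bound holds for any number of constraints and for arbitrary Lipschitz convex losses. The oracle minimizes a potential that smooths the losses and the constraints at all scales simultaneously. It uses an accelerated variance-reduced method whose damping terms pay both for the sampling error and for tracking the constraints. The output is always correct, and only the running time is random.

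## 1. Introduction

Many learning tasks ask for a linear predictor with small risk on one data set and controlled risk on several others:
$$f^*:=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le r_i,\ \ i=1,\dots,m,\qquad f_i(x)=\frac1{n_i}\sum_{j=1}^{n_i}\phi_{ij}(\xi_{ij}^\top x).\tag{1}$$
Neyman–Pearson classification is an example with $m=1$. Bounding the risk of every subpopulation leads to large $m$. We call the data of $f_i$ *group* $i$, and put $n=\sum_in_i$ and $k=\min\{n,d\}$. A point of $\mathcal X$ is *$\varepsilon$-optimal* if its objective is at most $f^*+\varepsilon$, and *$\varepsilon$-feasible* if it violates no constraint by more than $\varepsilon$.

**Assumption 1.** Problem (1) is feasible. The set $\mathcal X\subset\mathbb R^d$ is compact and convex, and a projection onto it costs $\tilde O(d)$. Each $\phi_{ij}:\mathbb R\to\mathbb R$ is convex and can be evaluated at unit cost. We know $R\ge\max_{x\in\mathcal X}\|x\|$ and a Lipschitz constant $G_{ij}$ of $\phi_{ij}$ on $\{|z|\le2R\|\xi_{ij}\|\}$.

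**Assumption 2** (needed only for exact feasibility)**.** Some point of $\mathcal X$ satisfies all constraints strictly.

Norms are Euclidean. We count exact real operations, including elementary functions and random draws, and $\tilde O$ hides polylogarithmic factors. The scale of the problem is
$$M:=R\max_i\frac1{n_i}\sum_jG_{ij}\|\xi_{ij}\|.$$

The main theorem of Lin et al. (2018, Theorem 3) provides an oracle with which level-set methods solve (1) in
$$\tilde O\big(nd+(n+d)M_0^2/\varepsilon^2\big)\tag{2}$$
expected operations. In their notation $M_0=\|A\|_{\max}\sqrt{Q_{\mathbf x}Q_{\mathbf w}}$, where we display the domain constants of their Algorithm 5. Appendix B shows that $M\le M_0$.

**Contributions:**

- We replace (2) by $\tilde O(nd+d\sqrt k\,M/\varepsilon)$. Up to logarithms this is never larger than (2). For $n\ge d$ its accuracy-dependent term involves neither the number of data points nor the number of constraints.
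- The running time is nearly linear whenever $\varepsilon\ge M\sqrt k/n$. In this range the oracle is optimal up to logarithms among always-correct oracles.
- For an exactly feasible solution, the dependence on the condition measure $\beta$ of Lin et al. drops from $\beta^{-5}$ to $\beta^{-1}$.

## 2. Two Level-Set Methods

The level function of (1) (Lemaréchal et al., 1995) is
$$H(r):=\min_{x\in\mathcal X}\mathcal P(r;x),\qquad\mathcal P(r;x):=\max\{f_0(x)-r,\ f_1(x)-r_1,\dots,f_m(x)-r_m\}.$$
It is convex, and $H(r)\le0$ for $r\ge f^*$. Under Assumption 2, $H(f^*)=0$ and $H(r)<0$ for $r>f^*$ (Lin et al., 2018, Lemma 1).

**Definition 1.** Given $r$ and $\zeta>0$, a *certified oracle* returns $\bar x\in\mathcal X$, $U(r)=\mathcal P(r;\bar x)$, $L(r)$ and $S(r)$ such that
$$U(r)-L(r)\le\zeta,\qquad H(r')\ge L(r)+S(r)(r'-r)\quad\text{for all }r'.$$
We write $\mathcal C(\zeta)$ for a non-increasing bound on its expected cost.

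Halving $\zeta$ until the bounds are close enough in ratio yields an affine-minorant oracle in the sense of Aravkin et al. (2016) and Lin et al. (2018). Two elementary searches suffice for our purposes. Let $x_c$ be the projection of $0$ onto $\mathcal X$, so that $|f^*-f_0(x_c)|\le M$. Both searches maintain levels $\underline r<\bar r$, starting from $\underline r=f_0(x_c)-M$, and return the oracle's point for the final $\bar r$.

**Bisection.** Use $\zeta=\varepsilon/2$ and first query $\bar r=f_0(x_c)+M$. While $\bar r-\underline r>\varepsilon/2$, query the midpoint $r$. Set $\underline r=r$ if $L(r)>0$, and $\bar r=r$ otherwise.

**Feasible trisection.** Start from $\bar r=r^{(0)}\ge f^*+\varepsilon$ and halve $\zeta$ until $U(\bar r)\le0$. While $\bar r-\underline r>\varepsilon$, let $r'<r''$ trisect the interval, and halve $\zeta$ until $L(r')>0$ or $U(r'')\le0$. Set $\underline r=r'$ or $\bar r=r''$ accordingly. Each halving sequence begins at $\zeta=\bar r-\underline r$.

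**Theorem 1.** *(a) Bisection returns an $\varepsilon$-optimal, $\varepsilon$-feasible point at expected cost $\tilde O(\mathcal C(\varepsilon/2))$.*

*(b) Under Assumption 2, let $\beta=-H(r^{(0)})/(r^{(0)}-f^*)$. Feasible trisection returns an $\varepsilon$-optimal point at expected cost $\tilde O(\mathcal C(\beta\varepsilon/12))$, and the point attached to every $\bar r$ is feasible.*

The proof is in Appendix A.

## 3. An Oracle for Level-Set Methods

### 3.1. Challenges with Variance-Reduced Oracles

**Tracking the constraints.** A stochastic method must know which constraints are nearly active, and recomputing this costs $nd$. Sketches can detect changes in linear functions, but an empirical risk is nonlinear and may have kinks anywhere.

**Reusing gradient estimates.** Accelerated variance reduction with exact snapshot gradients leads to a term $d\sqrt n/\varepsilon$. To avoid it, the snapshot gradients must themselves be estimated. Their errors then persist for many iterations and become correlated with the iterates.

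We bound the cost of tracking and the persistent error by Bregman divergences of one potential. We then design a method along which these divergences have a small sum.

### 3.2. The Proposed Solution: Smoothing at All Scales

Fix $r$. After the rescaling in Appendix B, the task is to minimize $P(x)=\max_if_i(x)$ in the following setting:

- $\mathcal X$ contains $0$ and lies in the unit ball, and $\|\xi_{ij}\|\le1$.
- Every loss is 1-Lipschitz, with slope $-1$ on $(-\infty,-1]$ and slope $1$ on $[1,\infty)$.
- $P(0)=0$, and $f_i\ge-3$ on $\mathcal X$.

Let $P^*=\min_{\mathcal X}P$ and $\Lambda_0=57+\ln(2n)$. For a power of two $\nu\le1/\Lambda_0$, put
$$\Sigma=\{\nu,2\nu,\dots,1\},\qquad\Lambda=C_*\ln(2n/\nu),\qquad\eta=\Lambda^{-2},\qquad\iota=e^{-\Lambda/2}.$$
The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le\Lambda^Cb$. The constant $C_*$ is chosen last and is large compared with all the others.

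**Lemma 1.** *For each loss $\phi$ and $\sigma\in\Sigma$ there are a convex, 1-Lipschitz, continuously differentiable, piecewise quadratic function $\phi^\sigma$ and a 1-Lipschitz function $\rho_\sigma\ge\sigma$ such that, on $[-1,1]$:*

*(a) $\phi\le\phi^\sigma\le\phi+4\sigma$;*

*(b) $\sigma/(C\Lambda\rho_\sigma^2)\le(\phi^\sigma)''\le C\sigma/\rho_\sigma^2$ almost everywhere;*

*(c) for $\sigma\le\sigma'$, $\rho_{\sigma'}\le(\sigma'/\sigma)\rho_\sigma$ and $|(\phi^\sigma)'-(\phi^{\sigma'})'|\le C\sigma'/\rho_{\sigma'}$.*

*At any point of $[-1,1]$, one can compute $\phi^\sigma$, its derivative, and a number in $[\rho_\sigma/2,\rho_\sigma]$ in $\tilde O(1)$ operations.*

Let $f_i^\sigma$ be $f_i$ with its losses smoothed at scale $\sigma$. For $u=(x,\tau)\in\mathcal U:=\mathcal X\times[-2,2]$ and each *block* $B=(i,\sigma)$, define
$$h_B(u)=\frac{f_i^\sigma(x)-\tau}\sigma,\qquad E_\sigma(u)=\sum_i\frac{n_i}ne^{h_{(i,\sigma)}(u)}.$$
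For $0<\omega\le\nu$, our potentials are
$$\Phi_0(u)=\tau+\frac\nu2\|u\|^2+\nu E_\nu(u),\qquad\Phi(u)=\Phi_0(u)+\omega\sum_{\sigma\in\Sigma}E_\sigma(u).$$
Their minima on $\mathcal U$ are $\Phi_0^*$ and $\Phi^*$. The function $\Phi_0$ is a regularized softmax (Nesterov, 2005). The extra terms in $\Phi$ give every constraint curvature at the scale of its own slack.

**Lemma 2.** *For all $u=(x,\tau)\in\mathcal U$ and $\sigma\in\Sigma$, we have $E_\sigma(u)\le e^4(1+E_\nu(u))$ and*
$$P(x)-P^*+\tfrac\nu2E_\nu(u)\le\Phi_0(u)-\Phi_0^*+(\Lambda_0-1)\nu,\qquad\Phi_0(x,P(x))-\Phi_0^*\le P(x)-P^*+\Lambda_0\nu.$$

Lemmas 1 and 2 are proved in Appendix C.

Collecting terms, write $\Phi=\tau+\frac\nu2\|u\|^2+\sum_BW_B$, where $W_B$ is $e^{h_B}$ times a constant in $[\omega n_i/n,\,2\nu n_i/n]$. For convex $F$ let $D_F(w,u)=F(w)-F(u)-\langle\nabla F(u),w-u\rangle$, and let $D=D_\Phi$.

A *chart* at $u$, defined in Appendix D, is a data structure describing $\Phi$ near $u$. A chart built from scratch costs $\tilde O(nd)$ and has *depth* zero. The next lemma moves a chart at a cost governed by $D$.

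**Lemma 3.** *Suppose we have a chart at $u'$ of depth $p\le\Lambda-1$, and $\sum_BW_B(u')\le\Lambda^3\nu$. For any $u\in\mathcal U$, a procedure $\mathrm{Move}(u',u)$ costing $\tilde O(d+ndD(u,u')/\omega)$ keeps the old chart and returns one of depth $p+1$ at $u$. It also returns a vector $e$, a number $b>0$, and a sampler for a random vector $Z$. A draw costs $\tilde O(d)$, and $Z$ lies in a fixed subspace of dimension at most $k+1$. Moreover:*

*(a) $b\lesssim D(u,u')+\iota$ and $\|Z\|^2\lesssim b/\nu$.*

*(b) For every $w\in\mathcal U$, with $\mathcal D(w)=D(w,u)+D(w,u')+D(u,u')$,*
$$\big|\langle e+\mathbb EZ-\nabla\Phi(u)+\nabla\Phi(u'),w-u\rangle\big|+\mathbb E\big(|\langle Z,w-u\rangle|-b\big)_+\le\eta\mathcal D(w)+\iota.$$

*(c) If $\|u-u'\|\le\nu\Lambda^{-C}$, then $e=\nu(u-u')$.*

*These claims describe an ideal procedure. With probability at least $0.99$, its implementation agrees with it, at the stated costs, throughout any adaptive sequence of at most $e^\Lambda$ calls.*

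### 3.3. A Damped Variance-Reduced Method

The method keeps anchors $w_0,\dots,w_{\bar l}$, each with a chart. After each step, anchor $l$ is reset to the current iterate with probability $2^{-l}$. Only $\nabla\Phi(w_{\bar l})$ is known exactly. Steps follow an estimate of the gradient of the damped function $\Phi+\lambda\sum_lD(\cdot,w_l)$. At $w_{-1}:=u$, this gradient equals
$$\nabla\Phi(w_{\bar l})+\sum_{l=-1}^{\bar l-1}c_l\big(\nabla\Phi(w_l)-\nabla\Phi(w_{l+1})\big),\qquad c_l=1+\lambda(\bar l-l).\tag{3}$$

For $0\le l<\bar l$, the $l$th difference is represented by a convex *model* $\Psi_l$, formed from the output $(e_l,b_l,Z_l)$ of $\mathrm{Move}(w_{l+1},w_l)$. Let $l_*=\lceil\log_2k\rceil$.

- A level $l<l_*$ is *fine*. Its model is $\Psi_l(w)=\langle e_l+\mathbb EZ_l,w-w_l\rangle$, accessed through fresh draws of $Z_l$.
- A level $l\ge l_*$ is *coarse*. We draw $Z_{l,1},\dots,Z_{l,K}$ once and set
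$$\Psi_l=\frac1K\sum_{s=1}^K\Psi_{l,s},\qquad\Psi_{l,s}(w)=\langle e_l,w-w_l\rangle+\psi_{b_l}(\langle Z_{l,s},w-w_l\rangle).$$

Here $\psi_b(0)=0$, and $\psi_b'$ equals $0$ on $(-\infty,-3b]$, equals $1$ on $[-b,\infty)$, and is linear in between. This truncation limits how far one unrepresentative sample can push the iterates. The *zero model* has $e_l=Z_l=0$.

Below, $\Pi$ is projection onto $\mathcal U$, $\theta=2^{-J}$ and $\lambda=1/(4J+4)$, so $1\le c_l\le2$.

> **Algorithm 1** $\mathrm{Halve}(u_0)$
>
> Set $\hat v_0=w_0=u_0$ and $\bar l=0$. Compute a chart and $\nabla\Phi$ at $u_0$. For $t=1,\dots,T$:
>
> 1. Set $\hat g_t=\nabla\Phi(w_{\bar l})+\sum_{\rm fine}c_le_l+\sum_{\rm coarse}c_l\nabla\Psi_l(w_{l_*})$.
> 2. Set $v_t=\Pi(\hat v_{t-1}-\frac\theta\nu\hat g_t)$ and $u_t=(1-\theta)u_{t-1}+\theta v_t$.
> 3. Obtain $e_{-1},Z_{-1}$ from $\mathrm{Move}(w_0,u_t)$. With fresh draws and a uniform $s\in\{1,\dots,K\}$, set
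> $$g_t=\hat g_t+c_{-1}(e_{-1}+Z_{-1})+\sum_{\rm fine}c_lZ_l+2\sum_{\rm coarse}c_l\big(\nabla\Psi_{l,s}(u_t)-\nabla\Psi_{l,s}(w_{l_*})\big).$$
> 4. Set $\hat v_t=\Pi(\hat v_{t-1}-\frac\theta\nu g_t)$.
> 5. Draw $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\ge l)=2^{-l}$. If $\ell\ge\bar l$, set $\bar l=\ell$ and compute a chart and $\nabla\Phi$ at $u_t$ from scratch. Otherwise call $\mathrm{Move}(w_{\ell+1},u_t)$ and form a new $\Psi_\ell$.
> 6. Give levels $0,\dots,\ell$ the anchor $u_t$ and the new chart. Give levels below $\ell$ the zero model.
>
> Return $\bar u=\frac1T\sum_{t<T}u_t$.

The vectors $\nabla\Psi_l(w_{l_*})$ are stored, and are recomputed only when $\ell\ge l_*$.

**Theorem 2.** *Let $\nu^5/2\le\Delta\le\Lambda\nu$ and $\Phi_0(u_0)-\Phi_0^*\le\Delta$. For suitable absolute constants $C_1,C_2$, take $\omega=\Delta/\Lambda^3$ and $K=\lceil k\Lambda^{C_1}\rceil$, let $\theta$ be the largest power of two not exceeding $\nu/(\sqrt k\Lambda^{C_2})$, and let $T=200/\theta$. With probability at least $3/4$, Algorithm 1 finishes in $\tilde O(nd+d\sqrt k/\nu)$ operations and $\Phi_0(\bar u)-\Phi_0^*\le\Delta/2$.*

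The proof is in Appendix E.

### 3.4. Overall Complexity of Level-Set Methods

The oracle applies Algorithm 1 repeatedly while halving $\nu$. It then reads an affine minorant from the softmax weights. Appendix F gives the details.

**Theorem 3.** *Under Assumption 1 there is a certified oracle with*
$$\mathcal C(\zeta)=\tilde O\Big(nd+d\sqrt{\min\{n,d\}}\,\frac M\zeta\Big).$$
*Hence an $\varepsilon$-optimal, $\varepsilon$-feasible solution of (1) costs $\tilde O(nd+d\sqrt k\,M/\varepsilon)$ expected operations. Under Assumption 2, an $\varepsilon$-optimal feasible solution costs $\tilde O(nd+d\sqrt k\,M/(\beta\varepsilon))$.*

For a feasible solution, Theorems 1 and 3 of Lin et al. give $\tilde O(nd/\beta+(n+d)M_0^2/(\beta^5\varepsilon^2))$. Appendix F also shows that every certified oracle needs $\Omega(nd)$ operations when $\zeta\le M/4$.

## 4. Discussion and Related Work

The table lists the closest published first-order bounds we know for (1) or its level-set subproblem. It takes $n\ge d$, sets scale constants to one, charges $d$ per component gradient, and omits logarithms.

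| Setting | Reference | Operations |
|---|---|---|
| Problem (1) | Lin et al. (2018) | $nd+n/\varepsilon^2$ |
| Smooth losses, equal groups | Yu et al. (2024); Gharehmohammadlou & Boob (2026) | $nd+d\sqrt{mn}/\varepsilon$ |
| Maximum of finite sums | Carmon & Hausler (2022) | $nd/\varepsilon^{2/3}+d\min\{\varepsilon^{-2},n^{3/4}/\varepsilon\}$ |
| Maximum of affine functions | Carmon et al. (2019) | $nd+n\sqrt d/\varepsilon$ |
| Maximum of affine functions | Carmon et al. (2024) | $nd+n(d/\varepsilon)^{2/3}+d/\varepsilon^2$ |
| No risk constraints | Shalev-Shwartz & Zhang (2016) | $nd+d\sqrt n/\varepsilon$ |
| **Problem (1)** | **Theorem 3** | $nd+d^{3/2}/\varepsilon$ |

At $\varepsilon=\sqrt d/n$ our bound is nearly linear, while every other entry is at least $nd\sqrt{n/d}$. The second and third rows also cover losses without linear structure. We use the data vectors explicitly, so black-box lower bounds such as that of Carmon et al. (2021) do not apply.

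Agarwal et al. (2020) replaced $\sqrt n$ by $\sqrt d$ for least squares, and for losses with two-sided curvature bounds, using leverage scores. Karmarkar et al. (2026) solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products, without claiming a faster running time. Interior-point methods (van den Brand et al., 2020; Liu et al., 2025) are faster at very high accuracy where they apply. Sublinear methods (Clarkson et al., 2012) can be faster at low accuracy if some probability of a wrong answer is allowed.

Several of our tools are borrowed:

- Tracking slacks by sketches along a stable path comes from interior-point methods (van den Brand et al., 2020).
- Sampling from the difference of two points is due to Carmon et al. (2019). We hide the randomness of the sketches by rejection sampling, as Carmon et al. (2024) do.
- Nested anchors and random resets appear in Zhou et al. (2018) and Kovalev et al. (2020), respectively. Our damping plays the role of the negative momentum of Allen-Zhu (2017).
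- The acceleration combines optimistic steps (Nemirovski, 2004; Rakhlin & Sridharan, 2013) with anytime averaging (Cutkosky, 2019).
- The truncation follows the idea of Catoni (2012), and Lemma 1 uses a Schoenberg spline on a Whitney partition.

## 5. Conclusion

Problem (1) can be solved in $\tilde O(nd+d^{3/2}M/\varepsilon)$ operations for any number of empirical-risk constraints. The logarithmic factors are large, and we make no claim about practical speed. Whether the bound is optimal for $\varepsilon<M\sqrt k/n$ remains open.

## Appendix A. Proof of Theorem 1

Both searches keep $\underline r\le f^*$, because $L(r)>0$ implies $r<f^*$.

(a) We always have $L(\bar r)\le0$, so $\mathcal P(\bar r;\bar x)\le\varepsilon/2$. At termination $\bar r\le f^*+\varepsilon/2$, which gives both guarantees.

(b) The point attached to $\bar r$ satisfies $\mathcal P(\bar r;\bar x)\le0$. It is therefore feasible, and it is $\varepsilon$-optimal at termination. The initial halving ends once $\zeta\le\beta\varepsilon$. By convexity,
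$$H(r)\ge\beta(f^*-r)\ \text{ for }r\le f^*,\qquad H(r)\le-\beta(r-f^*)\ \text{ for }f^*\le r\le r^{(0)}.$$
Comparing $f^*$ with the midpoint shows that $H(r')$ or $-H(r'')$ is at least $\beta(\bar r-\underline r)/6$. Thus every call has $\zeta\ge\beta\varepsilon/12$.

Both searches make polylogarithmically many calls. ∎

## Appendix B. Rescaling

Replace data point $(i,j)$ by $k_{ij}=\max\{1,\lceil RG_{ij}\|\xi_{ij}\|/M\rceil\}$ copies. Group $i$ then has $n_i'\le2n_i$ points. Giving each copy the loss $n_i'\phi_{ij}/(n_ik_{ij})$ preserves $f_i$.

Use $(x-x_c)/R$ as the variable, normalize the nonzero data vectors, and divide all function values by $2M$. The losses are now 1-Lipschitz on $[-1,1]$, and we extend them with slopes $\mp1$. Absorb the thresholds and a common constant into the losses so that $P(0)=0$. Then $|P|\le1$ on $\mathcal X$. Groups with $f_i(0)<-2$ never attain the maximum and are discarded.

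To compare $M$ with $M_0$, take the smallest valid $R$ and $G_{ij}$. The constant $B$ in Lemma 3 of Lin et al. satisfies $B^2\ge\sum_jG_{ij}^2$ for every $i$. For Lipschitz losses this is its definition. For $1/\gamma$-smooth losses it follows from $G_{ij}\le|\tilde\alpha^*_{ij}|+3R\|\xi_{ij}\|/\gamma$, in their notation. Also $Q_{\mathbf x}=R^2$, $Q_{\mathbf w}\ge B^2$ and $\|A\|_{\max}\ge\|\xi_{ij}\|/\sqrt{n_i}$. Cauchy–Schwarz gives $M\le M_0$.

## Appendix C. Proofs of Lemmas 1 and 2

**The radius.** For $I=[c-h,c+h]$ let
$$\operatorname{dev}(I)=\tfrac12\big(\phi(c-h)+\phi(c+h)\big)-\phi(c)=\tfrac12\int(h-|z-c|)_+\,d\phi'(z).$$
This quantity is monotone under inclusion and convex in $h$. It lies between $\max\{0,h-|c|-1\}$ and $h$.

Define $\rho_\sigma(c)$ as the value of $h$ at which it equals $\sigma$. Monotonicity shows that $\rho_\sigma$ is 1-Lipschitz. The other properties give $\sigma\le\rho_\sigma(c)\le|c|+2$ and the first part of (c).

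If $\chi_I$ is the chord of $\phi$ over $I$ and $s=(z-c)/h$, concavity of $\chi_I-\phi$ gives
$$(1-|s|)\operatorname{dev}(I)\le\chi_I(z)-\phi(z)\le2\operatorname{dev}(I)\qquad(z\in I).\tag{4}$$

**Adding curvature.** For each power of two $h\in[\nu,16]$, consider the two tilings of $\mathbb R$ by intervals $[c-h,c+h]$, with $c$ an even or an odd multiple of $h$. In a given tiling, on each interval with $\operatorname{dev}(I)\ge\sigma$, replace $\phi$ by
$$\phi+\frac\sigma{\operatorname{dev}(I)}(q_I-\phi),\qquad q_I=\chi_I-\tfrac12(1-s^2)\operatorname{dev}(I).$$
By (4), this raises $\phi$ by an amount in $[0,2\sigma]$ that vanishes at the endpoints. The new function is $\sigma/h^2$-strongly convex on $I$. It is convex across endpoints, since it lies above $\phi$ and touches it there.

Let $\bar\phi$ be the average of these functions over the at most $\Lambda$ tilings. For $|z|\le2$ and $\rho=\rho_\sigma(z)$, some tile with $2\rho\le h<4\rho$ contains $[z-\rho,z+\rho]$, and this tile has $\operatorname{dev}\ge\sigma$. Hence $\bar\phi$ is $\sigma/(16\Lambda\rho^2)$-strongly convex on $[z-\rho,z+\rho]$.

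**Removing kinks.** Partition $\mathbb R$ into the maximal dyadic intervals $Q$ with $16|Q|\le\rho_\sigma(c_Q)$, where $c_Q$ is the midpoint. Maximality and the Lipschitz property give $15|Q|\le\rho_\sigma\le33|Q|$ on $Q$. Adjacent lengths therefore differ by a factor of at most two.

Interpolate $\bar\phi$ linearly between the midpoints. On each $Q$, replace the interpolant by the parabola tangent to it at both ends of $Q$. This defines $\phi^\sigma\ge\bar\phi$. Its second derivative on $Q$ is the slope jump at $c_Q$ divided by $|Q|$.

The neighboring midpoints lie at distance between $\frac34|Q|$ and $\frac32|Q|$ from $c_Q$. They belong to $I=[c_Q-\rho_\sigma(c_Q),c_Q+\rho_\sigma(c_Q)]$, where $|\bar\phi-\chi_I|\le2\sigma$ by (4). So the jump is at most $C\sigma/|Q|$. If $Q$ meets $[-1,1]$, strong convexity makes it at least $\sigma/(C\Lambda|Q|)$. This proves (b).

Also $\phi^\sigma\le\chi_I+2\sigma\le\phi+4\sigma$ on $Q$, so (a) holds on all of $\mathbb R$. A convex function at bounded distance from $\phi$ is 1-Lipschitz.

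On the interval of radius $\rho_{\sigma'}(z)$ about $z$, both $\phi^\sigma$ and $\phi^{\sigma'}$ are within $4\sigma'$ of the chord of $\phi$. By convexity, their slopes at $z$ are within $C\sigma'/\rho_{\sigma'}(z)$ of its slope. This completes (c). Finding a cell and its neighbors, evaluating $\bar\phi$, and bracketing $\rho_\sigma$ each take $O(\Lambda)$ values of $\phi$. ∎

**Proof of Lemma 2.** The first claim follows from Lemma 1(a) and $e^{t/\sigma}\le1+e^{t/\nu}$. The other two follow from
$$\tau+\tfrac\nu2E_\nu(u)\ge\tau+\tfrac\nu{2n}e^{(P(x)-\tau)/\nu}\ge P(x)-\nu\ln(2n)$$
and $\Phi_0(x,P(x))\le P(x)+(1+e^4)\nu\le P(x)+56\nu$. ∎

## Appendix D. Proof of Lemma 3

Let $\operatorname{hub}(t)$ equal $t^2$ for $|t|\le1$ and $2|t|-1$ otherwise. This function is convex and satisfies $\operatorname{hub}(ct)\le c^2\operatorname{hub}(t)$ for $c\ge1$. Moreover,
$$\operatorname{hub}(s+t)\le2\operatorname{hub}(s)+2\operatorname{hub}(t),\qquad\operatorname{hub}(t)\le6(e^t-1-t).$$
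For $B=(i,\sigma)$ write $\varphi_j=\phi_{ij}^\sigma/\sigma$ and $z_j(u)=\xi_{ij}^\top x$, and let $\operatorname{avg}$ denote the average over $1\le j\le n_i$. Put $F_i(u)=f_i(x)-\tau\ge-5$, so that $F_i/\sigma\le h_B\le F_i/\sigma+4$.

Let $\delta=\Lambda^{-C_0}$ and $\kappa=\Lambda^2\delta\le1/4$, where $C_0$ is fixed in Step 4.

**Charts.** To *build* group $i$ at $\bar u$, call its block $(i,\sigma)$ *awake* if $F_i(\bar u)\ge-\Lambda\sigma$, and *asleep* otherwise. The block $(i,1)$ is always awake. For each awake block, store:

- the values $\bar h=h_B(\bar u)$ and $\bar W=W_B(\bar u)$;
- centers $\bar z_j=z_j(\bar u)$ and radii $\bar\rho_j\in[\rho_\sigma(\bar z_j)/2,\rho_\sigma(\bar z_j)]$;
- the *monitors*
$$a_0=\big(\operatorname{avg}\varphi_j'(\bar z_j)\xi_{ij},\,-1/\sigma\big),\qquad a_j=(\xi_{ij},0)/\bar\rho_j,$$
with weights $\mu_0=\bar W$ and $\mu_j=\bar W/n_i$.

Every monitor has norm at most $2/\nu$, and together they span at most $k+1$ dimensions. A center may later be changed, in which case $\bar\rho_j$, $a_j$ and $a_0$ are updated with it. These data form a *chart of depth $p\le\Lambda$ at $u$* if every awake block satisfies
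$$|z_j(u)-\bar z_j|\le p\delta\bar\rho_j\ \text{ for all }j,\qquad|h_B(u)-\bar h|\le p\Lambda\delta.\tag{5}$$

Asleep blocks are negligible wherever (5) holds. Suppose group $i$ has one, and let $\sigma_0$ be its smallest awake scale. Then $F_i(u)\le F_i(\bar u)+5\sigma_0\le(5-\Lambda/2)\sigma_0$. Hence each asleep block satisfies
$$h_B(u)\le14-\Lambda,\qquad\|\nabla W_B(u)\|\le Ce^{-\Lambda}n_i/n.\tag{6}$$

**Step 1: the divergence controls the monitors.** Consider the chart at $u'$. We drop the subscript $B$ when it is clear. For every block and all $w,w'\in\mathcal U$, with $t=h(w)-h(w')$,
$$D_W(w,w')=W(w')\big[e^t-1-t+D_h(w,w')\big].\tag{7}$$
Put $\hat Q_B(w)=\operatorname{hub}(\langle\nabla h(u'),w-u'\rangle)+D_h(w,u')$. By (7), $W(u')\hat Q_B(w)\le CD_W(w,u')$. Integrating Lemma 1(b), and using that $\rho_\sigma$ is 1-Lipschitz, gives
$$\operatorname{avg}\operatorname{hub}\Big(\frac{z_j(w)-z_j(u')}{\rho_\sigma(z_j(u'))}\Big)\lesssim D_h(w,u').\tag{8}$$
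For an awake block, (5) and Lemma 1(b) give
$$|\langle a_0-\nabla h(u'),v\rangle|\le C\kappa\operatorname{avg}|\langle a_j,v\rangle|\quad\text{for all }v.\tag{9}$$
Define
$$Q_B(w)=\operatorname{hub}(\langle a_0,w-u'\rangle)+\operatorname{avg}\big[\operatorname{hub}(\langle a_j,w-u'\rangle)+D_{\varphi_j}(z_j(w),z_j(u'))\big].$$
By (8), (9) and Jensen's inequality, $Q_B\lesssim\hat Q_B$. We claim that
$$\sum_{B\text{ awake}}\bar W_BQ_B(w)\lesssim D(w,u'),\qquad\sum_{B\text{ awake}}n_iQ_B(w)\lesssim\frac n\omega D(w,u').\tag{10}$$
The first bound follows because $\bar W\le2W(u')$.

For the second, pair $B=(i,\sigma)$ with $B'=(i,\sigma')$, where $\sigma'=\min\{1,2^{\lceil\log_2\Lambda\rceil}\sigma\}$. Since $F_i(u')\ge\max\{-5,-(\Lambda+5)\sigma\}$, we have $W_{B'}(u')\ge e^{-5}\omega n_i/n$. Lemma 1(b,c) gives $D_{h_B}\lesssim D_{h_{B'}}$ and
$$|\langle\nabla h_B(u'),w-u'\rangle|\lesssim|\langle\nabla h_{B'}(u'),w-u'\rangle|+\operatorname{avg}\frac{|z_j(w)-z_j(u')|}{\rho_{\sigma'}(z_j(u'))}.$$
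With (8) for $B'$, this yields $\hat Q_B\lesssim\hat Q_{B'}$. Thus $n_iQ_B(w)\lesssim(n/\omega)D_{W_{B'}}(w,u')$. Each $B'$ is used at most $\Lambda$ times, which proves (10). The exponents in (10) do not depend on $C_0$.

**Step 2: updating the chart.** For each monitor $\alpha$ let $y_\alpha=\langle a_\alpha,u-u'\rangle$, and *flag* it if $|y_\alpha|\ge\delta$. Rebuild a group at $u$ if, in one of its awake blocks, the terms of $Q_B(u)$ belonging to flagged monitors total at least $\delta^2$.

Call the other groups *retained*. In them no $a_0$ is flagged, and we move the center of each flagged $a_j$ to $z_j(u)$. By (10), the number of flagged monitors plus the number of data points in rebuilt groups is $\lesssim\delta^{-2}nD(u,u')/\omega$.

Consider an awake block of a retained group. For unflagged $j$ we have $\varphi_j''\le C/\bar\rho_j^2$ between $z_j(u')$ and $z_j(u)$. Hence $s:=\sqrt{Q_B(u)}\le C\delta\le\kappa$. Also $|y_0|\le s$, $\operatorname{avg}|y_j|\le s$ and $D_h(u,u')\le s^2$. By (9),
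$$h(u)-h(u')=y_0+O(\kappa s),\qquad W(u)-W(u')=\bar W\big(y_0+O(\kappa s)\big).\tag{11}$$
In particular, (5) holds at $u$ with depth $p+1$.

**Step 3: the sampler.** This step uses the monitors of the old chart. For an awake block of a retained group, set $\gamma_0=y_0$ and $\gamma_j=\bar\rho_j[\varphi_j'(z_j(u))-\varphi_j'(z_j(u'))]$. We approximate $\nabla W(u)-\nabla W(u')$ by
$$\sum_{j=0}^{n_i}\mu_j\gamma_ja_j=\bar W\big[y_0a_0+\nabla h(u)-\nabla h(u')\big].\tag{12}$$
Let $e$ be the sum of $\nu(u-u')$, the exact gradient differences of all blocks of rebuilt groups, and the flagged terms of (12). If $\|u-u'\|<\delta\nu/2$, nothing is flagged, which proves (c).

Let $\mathcal M$ index the unflagged terms of (12). They satisfy $|\gamma_\alpha|\le C|y_\alpha|$. Put
$$Y=\sum_{\mathcal M}\mu_\alpha y_\alpha^2\lesssim D(u,u'),\qquad\Omega=\sum_{\mathcal M}\mu_\alpha\lesssim\nu.$$
Step 5 supplies $Y'>0$ with $2Y\le Y'\le16Y+\iota$. Set $b=Y'/\delta$, and let
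$$Z=\frac{\mu_\alpha\gamma_\alpha a_\alpha}{p_\alpha}\quad\text{with probability}\quad p_\alpha=\frac{\mu_\alpha y_\alpha^2}{2Y'}+\frac{\mu_\alpha}{2\Omega}\qquad(\alpha\in\mathcal M),$$
and $Z=0$ otherwise. Since $p_\alpha\ge\mu_\alpha|y_\alpha|/\sqrt{Y'\Omega}$, we get $\|Z\|^2\le CY'\Omega/\nu^2$. This proves (a).

**Step 4: tail and bias.** Let $t_\alpha=\langle a_\alpha,w-u\rangle$. By (10), $\sum_\alpha\mu_\alpha\operatorname{hub}(t_\alpha)\lesssim\mathcal D(w)$. The tail in (b) is at most
$$\sum_{\mathcal M}\mu_\alpha|y_\alpha|\Big(C|t_\alpha|-\frac{|y_\alpha|}{2\delta}\Big)_+\lesssim\delta\mathcal D(w),$$
because a nonzero term has $|y_\alpha|\le\delta\min\{1,2C|t_\alpha|\}$.

The true gradient difference of a block, minus (12), is
$$(W(u)-\bar W)\big(\nabla h(u)-\nabla h(u')\big)+\big[(W(u)-W(u'))\nabla h(u')-\bar Wy_0a_0\big].$$
Take the inner product with $w-u$. For the first part, use $|W(u)-\bar W|\le C\kappa\bar W$ and
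$$\langle\nabla h(u)-\nabla h(u'),w-u\rangle=D_h(w,u')-D_h(w,u)-D_h(u,u').$$
By (7), these parts total at most $C\kappa\mathcal D(w)$ in absolute value.

By (9) and (11), the second part is at most $C\kappa\bar Ws(|t_0|+\operatorname{avg}|t_j|)$ in absolute value. Since $s|t|\le s^2+\operatorname{hub}(t)$ for $s\le1$, (10) bounds the total of these parts by $\Lambda^C\kappa\mathcal D(w)$.

By (6), the asleep blocks of retained groups contribute at most $\iota$. No exponent in this step depends on $C_0$, so a large $C_0$ proves (b).

**Step 5: implementation.** Give every possible monitor a leaf of a balanced binary tree of height at most $\Lambda$. Unused leaves hold zero. Give each leaf an independent Gaussian vector $\omega_\alpha\sim N(0,I_{d'}/d')$, where $d'=\lceil\Lambda^4\rceil$. Each node stores the sums of $\omega_\alpha a_\alpha^\top$, $\sqrt{\mu_\alpha}\,\omega_\alpha a_\alpha^\top$ and $\mu_\alpha$ over its leaves. Changing a leaf costs $\tilde O(d)$, and copying the affected path preserves the old chart.

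Multiplying a stored matrix by $u-u'$ and taking the squared norm estimates $\sum y_\alpha^2$ or $\sum\mu_\alpha y_\alpha^2$ over the node. For data independent of the Gaussians, the chi-square tail bound gives relative error at most $1/(4\Lambda)$, except with probability $e^{-\Lambda^2/C}$. Assume for now that all estimates are this accurate.

*Finding flags.* Descend into nodes whose unweighted estimate is at least $\delta^2/2$, and test leaves exactly. This finds exactly the flagged monitors. At each depth it enters at most $4\sum_\alpha\min\{1,y_\alpha^2/\delta^2\}$ nodes. By (10) and Step 2, the total work is as claimed.

*Sampling.* In a copy of the old tree, zero the leaves outside $\mathcal M$. Descend by choosing children in proportion to their weighted estimates. This reaches $\alpha$ with a known probability $q_\alpha\ge\mu_\alpha y_\alpha^2/(2Y)$. For any $Y'\ge2Y$, accept with probability $\mu_\alpha y_\alpha^2/(Y'q_\alpha)$, rejecting outright if $Y=0$. Such a *trial* returns $\alpha$ with probability exactly $\mu_\alpha y_\alpha^2/Y'$. Sampling in proportion to $\mu_\alpha$ is exact as well, so $Z$ can be drawn in $\tilde O(d)$ operations.

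*Choosing $Y'$.* Start from $Y'=\max\{2\Omega,\iota\}$. Halve it as long as $Y'>\iota$ and fewer than one eighth of $\lceil\Lambda^2\rceil$ fresh trials accept. By Hoeffding's inequality, except with probability $e^{-\Lambda^2/C}$, we halve only when $Y/Y'\le1/4$ and stop only when $Y/Y'\ge1/16$ or $Y'\le\iota$. This gives the required range.

*Adaptivity.* The ideal procedure uses exact flags and exact trials, and takes $Y'=2Y+\iota$ if one of these tests errs. A run that uses it is independent of the Gaussians. A union bound over its calls and all nodes shows that, with probability at least $0.99$, every estimate is accurate and no test errs. Until the first such failure, each implemented operation has the same conditional law as the ideal one. The two runs can therefore be coupled to agree. ∎

## Appendix E. Proof of Theorem 2

We analyze the ideal run. Let $u^*$ minimize $\Phi$ on $\mathcal U$. For large $C_*$ we have $J+1\le\Lambda$. The chart at level $l$ has depth at most $\bar l-l$, so the depth condition of Lemma 3 always holds.

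By Lemma 2, $\omega\sum_\sigma E_\sigma\le\Delta/4$ both at $u_0$ and at the minimizer of $\Phi_0$. Hence
$$\Phi(u_0)-\Phi^*\le\tfrac54\Delta,\qquad\Phi^*\le\Phi_0^*+\tfrac14\Delta.\tag{13}$$
Lemma 2 also shows that $\sum_BW_B\le\Lambda^3\nu$ wherever $\Phi\le\Phi^*+50\Delta$. Steps 1–3 assume that all anchors lie in this sublevel set. Step 4 enforces this with a stopping time.

**Step 1: the error of a model.** Consider a model $\Psi$ formed from $\mathrm{Move}(u',u)$. If it is fine, put $\Xi=0$. If it is coarse, let $\operatorname{cl}$ clip to $[-2b,2b]$ and put
$$\Xi=\sup_v\Big|\frac1K\sum_s\operatorname{cl}\langle Z_s,v\rangle-\mathbb E\operatorname{cl}\langle Z,v\rangle\Big|.$$
For $K$ independent points in dimension $k+1$, the expected largest difference between the empirical and true probabilities of a halfspace is at most $C\sqrt{k\ln K/K}$ (Vapnik & Chervonenkis, 1971). Since $\operatorname{cl}(t)=-2b+\int_{-2b}^{2b}\mathbf 1[t>s]\,ds$, Lemma 3(a) and a large $C_1$ give $\mathbb E\Xi\le\eta D(u,u')+\iota$.

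Define the convex function
$$N(w)=\Psi(w)-\langle\nabla\Phi(u)-\nabla\Phi(u'),w-u\rangle+2\eta D(u,u')+\iota+\Xi.$$
We have $\psi_b\ge\operatorname{cl}$, and any two of $t$, $\operatorname{cl}(t)$, $\psi_b(t)$ differ by at most $(|t|-b)_+$. For a coarse model, $D_N(w,u)$ is the sample mean of $\psi_b(t_s)-t_s$, where $t_s=\langle Z_s,w-u\rangle$. For a fine model, $D_N=0$. Lemma 3(b) therefore gives
$$N(w)\ge\eta\big[D(u,u')-D(w,u)-D(w,u')\big]\quad\text{for all }w\in\mathcal U,\tag{14}$$
$$\mathbb EN(u)\le3\eta D(u,u')+2\iota,\qquad\mathbb E\big[N(u^*)_++D_N(u^*,u)\big]\le C\big(\eta\mathcal D(u^*)+\iota\big).\tag{15}$$
Inequality (14) holds for all $w$ simultaneously, so it applies to later iterates that depend on the sample. For a zero model we take $N=0$, which also satisfies (14).

**Step 2: the effect of a reset.** In iteration $t$, let $w_l$ and $N_l$ denote the anchors and error functions before the reset, and let $q=w_{l_*}$. Terms involving $q$ occur only for coarse levels. Define
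$$\Gamma_t(w)=\lambda\sum_{l\le\bar l}D(w,w_l)+\sum_{l<\bar l}c_l\big[N_l(w)+D_{N_l}(w,q)\big],$$
$$\mathcal R_t=2\lambda\sum_{l\le\bar l}2^lD(u^*,w_l)+\sum_{l<\bar l}c_l\big[2^lN_l(u^*)_++2^{l_*}D_{N_l}(u^*,q)\big].$$
All sums start at $l=0$. The function $\Gamma_t$ is convex, and it is nonnegative by (14) and $\lambda\ge4\eta$. Also put
$$V_t=\sum_{l\le\bar l}2^{-l}D(u_t,w_l),\qquad V_t'=\sum_{l<\bar l}\big[\eta2^{-l}D(w_l,w_{l+1})+2^{-l_*}D_{N_l}(u_t,q)\big].$$

Let $\mathbb E_t$ condition on the history before iteration $t$, which determines $u_t$ and $v_t$. The terms of level $l$ are replaced with probability $2^{-l}$, and the terms involving $q$ with probability $2^{-l_*}$. A nonzero new model is created at level $l<\bar l$ only if $\ell=l$, which has probability $2^{-l-1}$. Surviving models keep their coefficients $c_l$. Thus (14) and (15) give
$$\mathbb E_t\Gamma_{t+1}(u_t)\le\Gamma_t(u_t)-(\lambda-12\eta)V_t-V_t'+4\iota.\tag{16}$$

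The terms removed from $\mathcal R_t$ have expected total at least $\Gamma_t(u^*)+\lambda\sum_lD(u^*,w_l)$. New anchors, including those above the old top level, add $2\lambda(J+1)D(u^*,u_t)=\frac12D(u^*,u_t)$ in expectation. Moving $q$ adds at most $\sum_lc_lD_{N_l}(u^*,u_t)$. A new model is bounded by (15). Altogether,
$$\mathbb E_t\mathcal R_{t+1}\le\mathcal R_t-\Gamma_t(u^*)-\lambda\sum_lD(u^*,w_l)+\tfrac12D(u^*,u_t)+\sum_lc_lD_{N_l}(u^*,u_t)+C\eta X_t+C\Lambda\iota,\tag{17}$$
where $X_t=\sum_{l\le\bar l}\big[D(u^*,u_t)+D(u^*,w_l)+D(u_t,w_l)\big]$.

**Step 3: the effect of a gradient step.** By (3),
$$\mathbb E_tg_t=\nabla(\Phi+\Gamma_t)(u_t)+c_{-1}\epsilon_t,$$
where $\epsilon_t$ is the bias of $\mathrm{Move}(w_0,u_t)$ and $w_0=u_{t-1}$. We have
$$\theta(v_t-u^*)=(1-\theta)(u_t-u_{t-1})+\theta(u_t-u^*).$$
Expand both inner products with $\nabla(\Phi+\Gamma_t)(u_t)$ through Bregman divergences, using $D_{\Phi+\Gamma_t}\ge D+\sum_lc_lD_{N_l}$. Bound the bias by Lemma 3(b) at $w=u_{t-1}$ and $w=u^*$. The resulting multiple of $D(u_{t-1},u_t)$ is nonnegative and can be dropped. Since $\Gamma_t\ge0$,
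$$\begin{aligned}\theta\,\mathbb E_t\langle g_t,v_t-u^*\rangle\ge{}&\Phi(u_t)-(1-\theta)\Phi(u_{t-1})-\theta\Phi^*+\Gamma_t(u_t)-\Gamma_t(u_{t-1})-\theta\Gamma_t(u^*)\\&+\theta D(u^*,u_t)+\theta\sum_lc_lD_{N_l}(u^*,u_t)-2\eta V_t-2\eta\theta X_t-2\iota.\end{aligned}\tag{18}$$
The optimality conditions of the two projections give the standard optimistic-step inequality
$$\theta\langle g_t,v_t-u^*\rangle\le\frac\nu2\|\hat v_{t-1}-u^*\|^2-\frac\nu2\|\hat v_t-u^*\|^2+\frac{\theta^2}{2\nu}\|g_t-\hat g_t\|^2.\tag{19}$$

We bound the terms of $g_t-\hat g_t$ separately.

- Since $\|u_t-w_0\|\le5\theta$, Lemma 3(a,c) and $\nu$-strong convexity give $\|e_{-1}+Z_{-1}\|^2\lesssim(V_t+\iota)/\nu$.
- A fine level has $\|Z_l\|^2\lesssim(D(w_l,w_{l+1})+\iota)/\nu$ and $2^l\le k$.
- For a coarse level, $(\psi_b'(s)-\psi_b'(t))^2\le D_{\psi_b}(s,t)/b$ and $\|Z_{l,s}\|^2\lesssim b/\nu$. Its term therefore has second moment $\lesssim D_{N_l}(u_t,q)/\nu$.

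Thus $\mathbb E_t\|g_t-\hat g_t\|^2\lesssim k(V_t+V_t'+\iota)/\nu$. For large $C_2$, the last term of (19) has expectation at most $\frac\lambda4V_t+V_t'+\iota$.

**Step 4: convergence.** Define the nonnegative quantity
$$\mathcal L_t=\Phi(u_t)-\Phi^*+\Gamma_{t+1}(u_t)+\theta\mathcal R_{t+1}+\frac\nu2\|\hat v_t-u^*\|^2.$$
Combine (16), $\theta$ times (17), (18) and (19). Because $\theta\le2^{-l}$ and $\eta=\Lambda^{-2}$, the error terms satisfy
$$C\eta(V_t+\theta X_t)\le\frac\lambda4V_t+\frac\theta2D(u^*,u_t)+\theta\lambda\sum_lD(u^*,w_l).$$
We obtain
$$\mathbb E_t\mathcal L_t\le\mathcal L_{t-1}-\theta\big(\Phi(u_{t-1})-\Phi^*\big)-\frac\lambda2V_t+C\Lambda\iota.\tag{20}$$

Next we bound $\mathcal L_0$. Strong convexity gives $\frac\nu2\|u_0-u^*\|^2\le\frac54\Delta$. Within distance $\nu$ of $u_0$, each $W_B$ changes by at most a constant factor, so $\nabla\Phi$ has Lipschitz constant $\lesssim1/\nu$ there. Applying the resulting quadratic upper bound at $u_0+\theta(u^*-u_0)$, where $\Phi\ge\Phi^*$, gives
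$$\theta D(u^*,u_0)\le\theta\langle\nabla\Phi(u_0),u_0-u^*\rangle\le\tfrac52\Delta.$$
Since $\Gamma_1(u_0)=0$ and $\mathcal R_1=2\lambda D(u^*,u_0)$, it follows that $\mathcal L_0\le4\Delta$.

Let $T'$ be the first $t\le T$ with $\mathcal L_t>50\Delta$, or $T$ if there is none. In every iteration $t\le T'$ the anchors lie in the required sublevel set, so (20) applies. For large $C_*$ we have $CT\Lambda\iota\le\Delta$, and hence
$$\mathbb E\Big[\mathcal L_{T'}+\sum_{t\le T'}\Big(\theta(\Phi(u_{t-1})-\Phi^*)+\frac\lambda2V_t\Big)\Big]\le5\Delta.\tag{21}$$
With probability at least $0.9$, the bracket is at most $50\Delta$. Then $T'=T$ and $\Phi(\bar u)-\Phi^*\le\Delta/4$. By (13), $\Phi_0(\bar u)-\Phi_0^*\le\Delta/2$.

**Step 5: cost.** While $\bar l<J$, each computation from scratch raises $\bar l$ with probability $1/2$. So there are at most $1+2J+\theta T$ such computations in expectation, each costing $\tilde O(nd)$.

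The calls to Move in iteration $t$ have expected cost $\tilde O(d+ndV_t/\omega)$, and (21) gives $\mathbb E\sum_{t\le T'}V_t\lesssim\omega$. Coarse models cost $\tilde O(kd)$ with probability at most $1/k$ per iteration. All other work is $\tilde O(d)$ per iteration.

The expected cost up to $T'$ is therefore $\tilde O(nd+dT)$, and ten times this bound is exceeded with probability at most $0.1$. Including the coupling in Lemma 3, the total failure probability is at most $0.21$. ∎

## Appendix F. Proof of Theorem 3

We work in the rescaled problem, where the target gap is $\zeta'=\zeta/(2M)$.

**Continuation.** Start with $x=0$ and the largest admissible $\nu$, so that $P(x)-P^*\le2\Lambda_0\nu$. By Lemma 2, the point $(x,P(x))$ has $\Phi_0$-gap at most $3\Lambda_0\nu\le\Lambda\nu$. Then $O(\Lambda)$ applications of Theorem 2 reduce this gap to $\nu^5/2$. The new $x$ satisfies $P(x)-P^*\le\Lambda_0\nu$, so we may halve $\nu$ and repeat. We stop after the first stage with $(C+\ln n)\nu\le\zeta'$.

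For each application, run Algorithm 1 logarithmically many times, cut off runs that exceed the time bound, and keep the point with the least $\Phi_0$. The whole procedure costs $\tilde O(nd+d\sqrt k/\zeta')$ and succeeds with probability at least $1/2$.

**The certificate.** At the final $x$, let $\pi$ be the probability vector with $\pi_i\propto n_ie^{f_i^\nu(x)/\nu}$, and let $g(x)=\sum_i\pi_i\nabla f_i^\nu(x)$. Discarded groups get $\pi_i=0$. Set $U=P(x)$, $S=-\pi_0$, and
$$L=\sum_i\pi_if_i^\nu(x)-6\nu+\min_{x'\in\mathcal X}\Big\{\langle g(x),x'-x\rangle+\frac\nu2\|x'-x\|^2\Big\}.$$
This takes one pass over the data and one projection.

Lemma 1(a), convexity and $\|x'-x\|\le2$ give $\sum_i\pi_if_i(x')\ge L$ for every $x'\in\mathcal X$. In the original units, changing the level from $r$ to $r'$ changes this weighted sum by $-\pi_0(r'-r)$. So the affine minorant is valid whether or not the run succeeded.

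Suppose it succeeded, and let $(x^*,\tau^*)$ minimize $\Phi_0$. Strong convexity gives $\|x-x^*\|\le\nu^2$. Put $E^*=E_\nu(x^*,\tau^*)$. If $\tau^*>-2$, optimality in $\tau$ gives $E^*\ge1+\nu\tau^*\ge1/2$. If $\tau^*=-2$, then $E^*\ge e^{1/\nu}/n\ge1$.

Optimality in $x$ reads $\langle E^*g(x^*)+\nu x^*,x'-x^*\rangle\ge0$. Hence $\langle g(x^*),x'-x^*\rangle\ge-4\nu$ on $\mathcal X$. The map $g$ has norm at most one and is $C/\nu$-Lipschitz, so the minimum in the definition of $L$ is at least $-C\nu$. Finally,
$$\sum_i\pi_if_i^\nu(x)\ge\nu\ln\sum_i\frac{n_i}ne^{f_i^\nu(x)/\nu}\ge P(x)-\nu\ln n.$$
Thus $U-L\le(C+\ln n)\nu\le\zeta'$.

The oracle tests whether $U-L\le\zeta'$ and restarts if not. It needs at most two attempts in expectation. The claims about (1) follow from Theorem 1. ∎

**Necessity of the term $nd$.** Take the unit ball, $\phi_{ij}(z)=z$, all thresholds zero, and every $\xi_{ij}=-\mathbf 1/\sqrt d$. Then $M=1$ and $H(0)=-1$. An answer with $\zeta\le1/4$ has $U\le-3/4$, so $\|\bar x-\mathbf 1/\sqrt d\|\le1/\sqrt2$.

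If fewer than $nd/2$ entries were read, some group has at least half of its entries unread. Flipping their signs leaves the run and $M$ unchanged, but gives $f_i(\bar x)\ge-1/\sqrt2>U$ for that group. An always-correct oracle must therefore read at least $nd/2$ entries. ∎
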